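# Exact Limits of Covert Bit Insertion in Packets, With and Without Keys and Flag Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can be hidden in another user's traffic by lengthening its packets. Jack sends $n$ packets to Steve. On the way, Alice appends bits, the warden Willie inspects the flow, and Bob removes what Alice added. For i.i.d. packet sizes, Soltani, Goeckel, Towsley and Houmansadr showed that the number of covertly inserted bits is of order $\sqrt n$, using header flags and a key of $O(\sqrt n\log n)$ bits. We determine the exact limits when there are finitely many packet sizes. Require Willie's error probability to be at least $\frac12-\epsilon$, and put $a=2\Phi^{-1}(\frac12+\epsilon)$.

1. For i.i.d. sizes of variance $\sigma^2$, the maximum number of inserted bits is $a\sigma\sqrt n+O(1)$.
2. Suppose that packets are i.i.d. with full support, there are no flags, Willie may read payloads, and Bob must restore Jack's flow exactly. The longest uniform message then has $a\kappa\sqrt n+O(\log n)$ bits, and no key is needed. The constant $\kappa$ is given by a quadratic program. It can exceed $\sigma$, and it can vanish.
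3. For stationary Markov sizes with positive transition probabilities, we find both first-order constants, the second for uniform payloads.

These results let Alice see the flow in advance. In the i.i.d. cases, she can approach the same first-order constants while forwarding each packet on arrival. In case 2, this takes at most a key whose length does not depend on $n$, for any fixed error probability.

**Keywords:** Covert Communication, Bit Insertion, Square Root Law, Reversible Data Hiding, Computer Networks

## I. Introduction

Encryption protects what is said, but it does not conceal that someone is speaking. Covert communication asks how much can be sent when an observer must not learn that a transmission took place.

Bash et al. [2] showed that order $\sqrt n$ bits can be sent covertly in $n$ uses of a Gaussian channel. The constant in this square root law was found in [3], [4] under a relative entropy constraint, and in [5] under a constraint on the warden's error probability. The second-order term for the latter constraint was recently settled in [6]. A related law holds for steganography in Markov covers [7]. For network links, covert packet timing and packet insertion were analyzed in [8], [9].

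The closest work is that of Soltani et al. [1], in which Alice appends bits to Jack's packets and Willie observes the packet sizes. Their main theorem states that, for i.i.d. sizes, order $\sqrt n$ bits can be inserted and $\omega(\sqrt n)$ bits cannot. Bob locates the bits with a key of length $O(\sqrt n\log n)$ and a header bit that Alice overwrites. For dependent sizes, [1] gives an achievability statement but no converse. A warden who reads payloads is left there for future work.

The formulas of [3]–[6] do not apply to this problem, because Alice can only lengthen packets and Bob must return them intact. Exact restoration is the subject of reversible data hiding. Kalker and Willems [10] showed that its capacity under a distortion constraint is the largest attainable increase in entropy, and codes approaching this capacity appear in [11], [12]. That formulation has no warden. Reversible schemes designed to resist detection are surveyed in [13], but we know of no matching limits for them.

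We prove four results, all for finitely many packet sizes.

- In the i.i.d. model of [1], we determine the maximum number of inserted bits to within an additive constant (Theorem 1).
- For i.i.d. packets with full support, we remove the key and the flags, allow Willie to read payloads, and determine the longest message to within $O(\log n)$ bits (Theorem 2). The square root law holds if and only if some packet becomes less probable when it is extended. Otherwise the message length is bounded.
- Alice can approach the constant of Theorem 2 without delaying any packet, using a key of constant length (Theorem 3).
- For stationary Markov sizes with positive transition probabilities, we prove matching first-order achievability and converse bounds (Theorem 4).

The keyless construction shifts the histogram of the flow by a fixed vector. Hall's theorem then assigns separate outputs to each pair of a flow and a message. The best shift and Willie's best statistic are dual solutions of one quadratic program.

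The construction without delay adapts several known ideas: recursive embedding [10], bits-back coding [14] (compare [12]), posterior matching with random rotations [15], [16], and confirmation steps from feedback coding [17]. The factor $a$ is the one that appears in [5].

Section II gives the model and three lemmas. Sections III–VI prove the four theorems. Section VII discusses them, Section VIII lists open questions, and Section IX concludes.

## II. System Model and Metrics

### A. System Model

We identify a packet with its payload, a binary string $x$ of size $|x|$. Jack's sizes lie in a set $\mathcal S=\{s_1<\dots<s_K\}$ of positive integers, with $K\ge2$. Let $\mathcal X$ be the set of all strings with size in $\mathcal S$. We write $x\preceq y$ if $x$ is a prefix of $y$, and $x\prec y$ if it is a proper prefix.

Jack sends $X^n=(X_1,\dots,X_n)$, with sizes $S_i=|X_i|$. Alice forwards $Y^n$, where $X_i\preceq Y_i$ for every $i$. She may use private randomness and a key shared with Bob, both independent of the flow and of her message. She is *causal* if she chooses $Y_i$ before seeing $X_{i+1}$. Unless we say that she is causal, she may see the whole flow first.

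We use three traffic models.

- **Assumption 1:** The sizes are i.i.d. with a positive pmf $f$ on $\mathcal S$, mean $\mu$ and variance $\sigma^2$. This covers both i.i.d. models of [1].
- **Assumption 2:** The packets are i.i.d. with a positive pmf $P$ on $\mathcal X$. The size pmf is again denoted by $f$.
- **Assumption 3:** The sizes form a stationary Markov chain with mean $\mu$, whose transition matrix $\Pi$ has positive entries.

Payloads are *uniform* if, given the sizes, all payload bits are independent and fair. This is the usual idealization of encrypted traffic.

### B. Hypothesis Testing

Willie knows the traffic law and the scheme, but not the key. From each packet $y$ he observes a *view* $V(y)$, where $V$ is a fixed function that determines $|y|$. The extreme cases are $V(y)=|y|$ and $V(y)=y$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of his observations when Alice is silent ($H_0$) and active ($H_1$). With equal priors, his least error probability is
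$$\mathbb P_e=\tfrac12\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big),$$
where TV is the total variation distance.

### C. Covertness and Throughput

Fix $\epsilon\in(0,\frac12)$. A scheme is *$\epsilon$-covert* if $\mathbb P_e\ge\frac12-\epsilon$, that is, if $\mathrm{TV}\le2\epsilon$. With $\Phi$ the standard normal distribution function, define
$$\Delta(b)=2\Phi(b/2)-1,\qquad a=\Delta^{-1}(2\epsilon)=2\Phi^{-1}(\tfrac12+\epsilon).$$

We maximize two quantities over $\epsilon$-covert schemes.

**Inserted bits.** As in [1], Willie sees only sizes, and Alice may overwrite one flag bit per header. Let $B^*(n)$ be the largest $B$ such that, with probability at least $1-1/n$, Alice appends at least $B$ bits and Bob identifies and removes all appended bits.

**Message bits.** There are no flags, and Willie has view $V$. Alice holds a uniform $k$-bit message, independent of the flow. Let $k^*(n)$ be the largest $k$ such that Bob recovers both the message and $X^n$ with probability at least $1-1/n$. This definition allows a key of any length.

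Logarithms and entropies are in base 2, except for $\ln$. Implied constants may depend on $\epsilon$, the traffic law and $V$.

### D. Three Lemmas

**Lemma 1.** *Let $\Psi$ be a statistic that Willie can compute, possibly using private randomness, and let $\Lambda>0$. Suppose that in an $\epsilon$-covert scheme, with probability at least $1-\delta$, either $Y^n\notin\mathcal X^n$ or $\Psi(Y^n)\ge\Psi(X^n)+\Lambda$. Then*
$$\mathbb P\big(-\Lambda/2\le\Psi(X^n)<\Lambda/2\big)\le2\epsilon+\delta.$$

*Proof.* Willie declares $H_1$ if he sees a size outside $\mathcal S$ or if $\Psi\ge\Lambda/2$. His false alarm probability is $\mathbb P(\Psi(X^n)\ge\Lambda/2)$. His detection probability is at least $\mathbb P(\Psi(X^n)\ge-\Lambda/2)-\delta$. The second exceeds the first by at most $2\epsilon$. ∎

Suppose that $\Psi(X^n)$ is a sum of $n$ independent copies of a bounded, centered variable of variance $v^2>0$, and that $2\epsilon+\delta$ is bounded away from 1. The Berry–Esseen theorem then turns Lemma 1 into
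$$\Lambda\le v\sqrt n\,\Delta^{-1}(2\epsilon+\delta)+O(1).\tag{1}$$

Next, consider a finite set with a positive pmf $P$, a view $V$, a real *gain* function $g$, and a set of ordered pairs $(x,y)$ called *moves*. Write $\|\psi\|^2=\sum_xP(x)\psi(x)^2$, and define
$$\kappa=\min\big\{\|\psi\|:\ \psi\text{ is a function of }V,\ \ \psi(y)-\psi(x)\ge g(y)-g(x)\text{ for all moves}\big\}.\tag{2}$$
In all our applications, a large multiple of the total size is feasible. Clearly $\kappa>0$ if and only if some move increases $g$.

Let $e_x$ denote the unit vector at $x$. For a vector $D$, put $D_V(v)=\sum_{x:V(x)=v}D(x)$.

**Lemma 2.** *Let $\psi$ be the minimizer in (2). There are numbers $\lambda_{xy}\ge0$, indexed by the moves, such that $D=\sum\lambda_{xy}(e_y-e_x)$ satisfies*
$$D_V=P_V\psi,\qquad\langle D,g\rangle=\kappa^2.$$
*In particular, $\psi$ has mean zero.*

*Proof.* We minimize the strictly convex function $\frac12\sum_vP_V(v)\psi(v)^2$ under linear constraints, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Stationarity reads $D_V=P_V\psi$. Complementary slackness gives $\langle D,g\rangle=\langle D,\psi\rangle=\|\psi\|^2$. The mean of $\psi$ is the sum of the entries of $D$, which is zero. ∎

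When $\kappa>0$ and $b\in[a/2,a]$, we define move counts and a histogram shift by
$$\nu_{xy}=\lceil b\sqrt n\,\lambda_{xy}/\kappa\rceil,\qquad d=\sum\nu_{xy}(e_y-e_x).\tag{3}$$
Lemma 2 gives
$$\langle d,g\rangle=b\kappa\sqrt n+O(1),\qquad d_V=b\sqrt n\,P_V\psi/\kappa+O(1).\tag{4}$$

**Lemma 3.** *Let $P$ be a positive pmf on a finite set, and let $\psi$ have mean zero and norm $\kappa>0$. For a histogram $t$ of total $n$, put*
$$p(t)=n!\prod_x\frac{P(x)^{t_x}}{t_x!},\qquad z=\frac{t-nP}{\sqrt n}.$$
*Let $d$ be an integer vector with sum zero and entries $O(\sqrt n)$.*

*(a) If $t_x\ge nP(x)/2$ for all $x$, then for large $n$,*
$$\ln\frac{p(t-d)}{p(t)}=\sum_x\Big(\frac{d_xz_x}{\sqrt nP(x)}-\frac{d_x^2}{2nP(x)}\Big)+O\Big(\frac{1+|z|^2}{\sqrt n}\Big).$$

*(b) If $T\sim p$ and $d=b\sqrt nP\psi/\kappa+O(1)$, then the laws of $T$ and $T+d$ are at distance $\Delta(b)+O(n^{-1/2})$, uniformly for $b\in[a/2,a]$.*

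*(c) If $\theta>0$ and $Q=P(1+\theta\psi)$ is a pmf, then $\mathrm{TV}(P^n,Q^n)\le\theta\kappa\sqrt n$. If $\theta\kappa\sqrt n\to b>0$, then $\mathrm{TV}(P^n,Q^n)\to\Delta(b)$.*

The proof is in the Appendix.

## III. Assumption 1: I.I.D. Packet Sizes, With a Key and Flag Bits

We first sharpen Theorems 1 and 2 of [1], with the same order of key length and the same use of flags.

**Theorem 1.** *Under Assumption 1,*
$$B^*(n)=a\sigma\sqrt n+O(1),$$
*and a key of $O(\sqrt n\log n)$ bits suffices. A causal Alice can insert $(1-o(1))\,a\sigma\sqrt n$ bits.*

*Proof. (Achievability)* Apply (2) on $\mathcal S$ with the identity view, gain $g(s)=s$ and moves $(s_j,s_{j+1})$. The function $\psi(s)=s-\mu$ meets every constraint with equality. The multipliers
$$\lambda_j=\sum_{i>j}f(s_i)(s_i-\mu)>0,\qquad1\le j<K,$$
give $D=f\psi$. Hence $\psi$ is optimal and the value of (2) is $\sigma$. Let $\nu_j$ and $d$ be as in (3).

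**Construction:** The key is a uniformly random set of $\lceil C\sqrt n\rceil$ positions, where $C$ is a constant with $Cf(s_j)\sqrt n\ge2\nu_j$ for all $j<K$. For each $j<K$, Alice chooses uniformly $\nu_j$ of the keyed packets that have original size $s_j$, and extends them to size $s_{j+1}$. The flag of each keyed packet records whether it was extended, so Bob knows its original size.

If some size is too scarce, Alice extends nothing. By the Chernoff bound, this has probability $e^{-\Omega(\sqrt n)}$.

**Analysis:** *(Covertness)* The size sequence is exchangeable under both hypotheses, so its histogram is a sufficient statistic. Unless Alice fails, she shifts this histogram by $d$. Lemma 3(b) gives $\mathrm{TV}\le\Delta(b)+O(n^{-1/2})$. Since $\Delta'(a)>0$, the scheme is $\epsilon$-covert for $b=a-C'/\sqrt n$ with a large constant $C'$.

*(Number of bits)* By (4), Alice inserts $\langle d,g\rangle=a\sigma\sqrt n-O(1)$ bits.

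For the causal version, fix $b<a$ and a large constant $C$. The key selects positions independently with probability $C/\sqrt n$. Alice extends a selected packet of size $s_j$, $j<K$, with probability $b\lambda_j/(C\sigma f(s_j))$. The output sizes are then i.i.d. with pmf $f\cdot(1+b\psi/(\sigma\sqrt n))$, so the scheme is $\epsilon$-covert for large $n$ by Lemma 3(c).

The number of inserted bits is a sum of independent, bounded, nonnegative variables with total mean $b\sigma\sqrt n$. It falls short of its mean by a fixed fraction with probability $e^{-\Omega(\sqrt n)}$. Now let $b\uparrow a$.

*(Converse)* Inserting $B$ bits increases $\Psi=\sum_i(S_i-\mu)$ by $B$. Inequality (1) with $\delta=1/n$ gives $B\le a\sigma\sqrt n+O(1)$. ∎

## IV. Assumption 2: I.I.D. Packets, Without a Key or Flag Bits

Without flags, the flow itself must tell Bob what to remove. The relevant gain is then self-information. In this section and the next, $\kappa$ is the value of (2) on $\mathcal X$ with Willie's view $V$, all moves $x\prec y$, and $g=-\log P$.

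**Theorem 2.** *Let Assumption 2 hold, with any view $V$.*

*(i) If $P(y)<P(x)$ for some $x\prec y$ in $\mathcal X$, then $\kappa>0$ and*
$$k^*(n)=a\kappa\sqrt n+O(\log n).$$
*This length is achieved without a key.*

*(ii) Otherwise $\kappa=0$, and $k^*(n)\le-\log(1-2\epsilon-1/n)$ for large $n$.*

*(iii) If payloads are uniform, then for every view,*
$$\kappa^2=\min_{\phi\text{ nonincreasing}}\ \sum_{s\in\mathcal S}f(s)\big(s-\log f(s)-\phi(s)\big)^2.\tag{5}$$

*Proof. (Achievability)* Assume $\kappa>0$. Take $d$ from (3), and put $k=\lfloor b\kappa\sqrt n-\log n\rfloor$.

**Construction:** Let $\mathcal T_t\subset\mathcal X^n$ be the set of flows with packet histogram $t$. Call $t$ *good* if $|t_x-nP(x)|\le\sqrt{n\ln n}$ for all $x$. For good $t$, join $x^n\in\mathcal T_t$ to $y^n\in\mathcal T_{t+d}$ whenever $x_i\preceq y_i$ for all $i$.

For large $n$ this bipartite graph has an edge, because $t_x\ge\sum_y\nu_{xy}$ allows all the moves in (3) to be made at distinct positions. Permutations of the positions preserve the graph and act transitively on each side. The degree is therefore constant on each side. Counting edges shows that every $A\subset\mathcal T_t$ has at least $R_t|A|$ neighbors, where
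$$R_t=|\mathcal T_{t+d}|/|\mathcal T_t|.$$

Each flow in $\mathcal T_t$ has probability $2^{-\langle t,g\rangle}$. By (4) and Lemma 3(a), applied with $-d$,
$$\log R_t=\langle d,g\rangle+\log\frac{p(t+d)}{p(t)}=b\kappa\sqrt n+O(\sqrt{\log n}).\tag{6}$$
Hence $r_t=\lfloor R_t2^{-k}\rfloor\ge\sqrt n$ for large $n$.

Replace each vertex of $\mathcal T_t$ by $r_t2^k\le R_t$ copies. Hall's condition holds, so there is a matching that covers all the copies. It gives each pair (flow in $\mathcal T_t$, message) a set of $r_t$ admissible outputs, and these sets are disjoint. Fix one such matching for each good $t$, and make it public.

If Jack's histogram is good, Alice sends a uniform element of the set assigned to her flow and message. Otherwise she changes nothing. Bob subtracts $d$ from the histogram that he receives and inverts the corresponding matching.

**Analysis:** *(Reliability)* Bob is correct whenever Jack's histogram is good. By Hoeffding's inequality, this fails with probability at most $2|\mathcal X|n^{-2}\le1/n$.

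*(Covertness)* Given a good $t$, the pair (flow, message) is uniform. The output is thus uniform on a subset of $\mathcal T_{t+d}$ of relative size
$$\frac{r_t2^k}{R_t}\ge\frac{r_t}{r_t+1}\ge1-n^{-1/2}.$$
Replacing it by a uniform element of $\mathcal T_{t+d}$ changes the output law by at most $n^{-1/2}$ in total variation.

After this replacement the output is exchangeable, so the histogram of views is sufficient for Willie. That histogram is shifted by $d_V$, except with probability at most $1/n$. By (4) and Lemma 3(b) on the set of views, $\mathrm{TV}\le\Delta(b)+O(n^{-1/2})$.

*(Number of bits)* Taking $b=a-C'/\sqrt n$ gives an $\epsilon$-covert scheme with $k=a\kappa\sqrt n-\log n-O(1)$.

*(Converse)* Let $G(x^n)=-\log\mathbb P(X^n=x^n)$. Absorb any randomness of Bob into the key, and condition on the key. Each $y^n$ is then decoded to one message and one flow $\hat x(y^n)$. The probability that $y^n$ is sent and Bob is correct is therefore at most $2^{-k-G(\hat x(y^n))}$.

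If $G(y^n)-G(\hat x(y^n))\le k-\gamma$, this bound is at most $2^{-\gamma}2^{-G(y^n)}$. Summing over $y^n\in\mathcal X^n$ and averaging over the key gives
$$\mathbb P\big(\text{Bob is correct},\ Y^n\in\mathcal X^n,\ G(Y^n)-G(X^n)\le k-\gamma\big)\le2^{-\gamma}.\tag{7}$$
This step does not use independence of the packets.

Suppose $\kappa>0$. Willie can compute $\Psi(y^n)=\sum_i\psi(y_i)$. By the constraints in (2),
$$\Psi(Y^n)-\Psi(X^n)\ge G(Y^n)-G(X^n)\qquad\text{whenever }Y^n\in\mathcal X^n.$$
Take $\gamma=\log n$ in (7), and apply (1) with $\Lambda=k-\log n$ and $\delta=2/n$. This gives $k\le a\kappa\sqrt n+\log n+O(1)$, which completes (i).

If $\kappa=0$, no move increases $g$, so $G(Y^n)\le G(X^n)$ whenever $Y^n\in\mathcal X^n$. Covertness forces $\mathbb P(Y^n\notin\mathcal X^n)\le2\epsilon$. With $\gamma=k$, inequality (7) gives $1-1/n\le2^{-k}+2\epsilon$, which is (ii).

For (iii), uniform payloads give $g(x)=|x|-\log f(|x|)$. Let $\psi$ be feasible, and let $\bar\psi(s)$ be its average over the strings of size $s$. Average the constraint in (2) over a uniform string of size $s'$ and its prefix of size $s<s'$. This shows that $\bar\psi-g$ is nondecreasing in the size.

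Thus $\bar\psi$ is feasible for every view, and $\|\bar\psi\|\le\|\psi\|$ by Jensen's inequality. Writing $\bar\psi=g-\phi$ gives (5). ∎

## V. Assumption 2 With a Causal Alice

The matching in Section IV requires Alice to hold the whole flow. We now show that she can forward each packet on arrival and lose nothing to first order.

**Theorem 3.** *Let Assumption 2 hold with $\kappa>0$, and fix $b\in(0,a)$ and $\eta>0$. There is an integer $\ell$, independent of $n$, with the following property. For all large $n$, a causal Alice with no flags and $\ell$ key bits can send $\lfloor b\kappa\sqrt n\rfloor$ message bits $\epsilon$-covertly, and Bob recovers the message and $X^n$ with probability at least $1-\eta$.*

*If payloads are uniform and Willie sees only sizes, no key is needed.*

The statement is false for $b>a$, by (1) and (7) with small $\eta$.

*Proof.* Alice runs a sequence of keyless stages. Each stage carries a message and leaves a shorter one, which Bob needs in order to decode that stage. A final stage delivers the last remainder.

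**Construction of one stage:** The stage carries $k$ uniform bits in $N$ packets, where $k$ is large and $ck^2\le N\le k^3$ for a fixed $c>0$. Put
$$\theta=\frac{k}{N\kappa^2},\qquad L=\lceil k^{2/3}\rceil.$$
With the multipliers of Lemma 2, define a joint pmf by
$$J(x,y)=\theta\lambda_{xy}\quad(x\prec y),\qquad J(x,x)=P(x)-\theta\sum_y\lambda_{xy},$$
and $J=0$ elsewhere. Its marginals are $P$ and $Q=P+\theta D$, and $Q$ is positive for large $k$.

For each $x$, partition $[0,1)$ into intervals $I_{xy}$ of lengths $J(x,y)/P(x)$. For each $y$, partition $[0,1)$ into intervals $I'_{xy}$ of lengths $J(x,y)/Q(y)$. Let $\omega_1,\dots,\omega_N\in[0,1)$ be public offsets, chosen below.

Alice forms a uniform $U_0\in[0,1)$ whose first $k$ binary digits are the message. The other digits are private fair bits. On receiving $X_i=x$, she finds the $y$ with
$$(U_{i-1}+\omega_i)\bmod1\in I_{xy}$$
and sends $Y_i=y$. She lets $U_i$ be the image of this point under the increasing affine bijection $I_{xy}\to I'_{xy}$. This map has slope $2^{\xi_i}$, where
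$$\xi_i=\log\frac{P(X_i)}{Q(Y_i)}.$$
The *remainder* consists of the first $L$ binary digits of $U_N$.

Given the remainder, Bob knows $U_N$ to within $2^{-L}$, and he works backward. At step $i$, he finds the interval $I'_{xY_i}$ containing his estimate of $U_i$, declares $X_i=x$, and inverts the affine map and the rotation. Finally, he reads the message from his estimate of $U_0$.

**Analysis of one stage:** *(Output law)* Fix any offsets. Suppose that $U_{i-1}$ is uniform and independent of $Y^{i-1}$. Given $Y^{i-1}$, the density of $(Y_i,U_i)$ at $(y,u)$ with $u\in I'_{xy}$ is
$$P(x)\cdot\frac{Q(y)}{P(x)}=Q(y).$$
By induction, $Y^N\sim Q^N$, and each $U_i$ is uniform and independent of $Y^i$. In particular, the remainder is uniform and independent of the output.

*(Reliability)* For this estimate, draw the offsets independently and uniformly. The pairs $(X_i,Y_i)$ are then i.i.d. with law $J$. By Lemma 2,
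$$\mathbb E\xi_i=H(Q)-H(P)=\theta\kappa^2+O(\theta^2)>0,\qquad\mathbb E\xi_i^2=O(\theta).$$
Hence $N\mathbb E\xi_i=k+O(1)$. Put $\Xi_i=\sum_{j>i}\xi_j$. By Kolmogorov's maximal inequality, except with probability $O(N\theta/L^2)=O(k^{-1/3})$,
$$\Xi_i\ge-L/2\ \text{ for all }i,\qquad\Xi_0\ge k-L/2-O(1).\tag{8}$$

If Bob has decoded $X_{i+1},\dots,X_N$ correctly, his estimate of $U_i$ is within $2^{-L-\Xi_i}$ of the truth on the circle $\mathbb R/\mathbb Z$. On the event (8), he can therefore err only if one of the following occurs:

- some $U_i$ with $i\ge1$ lies within $2^{-L/2}$ of an endpoint of an interval $I'_{xy}$;
- $U_0$ lies within $O(2^{-k-L/2})$ of a multiple of $2^{-k}$.

Each $U_i$ is uniform, so these events have total probability $O(N2^{-L/2})$. The error probability, averaged over the offsets, is thus $O(k^{-1/3})$. Fix offsets that attain this bound.

**Chaining the stages:** Put $k_0=\lfloor b\kappa\sqrt n\rfloor$ and $k_{j+1}=\lceil k_j^{2/3}\rceil$. Run stage $j$ as long as $k_j>k_*$, where $k_*$ is a large constant.

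For $j\ge1$, stage $j$ carries the remainder of stage $j-1$ in the next $N_j=\lceil k_j^{5/2}\rceil$ packets. These stages use $O(n^{5/6})$ packets in total, and the final stage will use a constant number. Stage 0 takes all other packets, so $N_0=n-o(n)$.

By the output law above, the outputs of different stages are independent. The views in stage $j$ are i.i.d. with pmf $P_V(1+\theta_j\psi)$. By Lemma 3(c), stage 0 contributes $\Delta(b)+o(1)$ to the total variation, and stage $j\ge1$ contributes $O(k_j^{-1/4})$.

The $k_j$ decrease at least geometrically. Together, these stages therefore have total variation at most $\Delta(b)+o(1)+O(k_*^{-1/4})$. Given the correct last remainder, Bob decodes them in reverse order with error probability $O(k_*^{-1/3})$. Pad the last remainder with fair bits to length $k_*$.

**Construction of the final stage:** We first ignore covertness. Choose $x^-\prec x^+$ with $P(x^+)<P(x^-)$. Let $P_\alpha$ be obtained from $P$ by moving mass $\alpha P(x^-)$ from $x^-$ to $x^+$. The derivative of $H(P_\alpha)$ at $\alpha=0$ is positive. So there are $\beta\in(0,\frac12)$ and $h>0$ with
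$$H(P_\alpha)\ge H(P)+h\qquad\text{for }\alpha\in[\beta,2\beta].$$

A *history* consists of the $k_*$-bit message and the packets that Alice has received so far in this stage. Let $\pi$ be its conditional law given her outputs so far in this stage. Both parties can compute $\pi$. Before each packet, they choose a set $A$ of histories by a fixed rule.

- *Ordinary step.* If every atom of $\pi$ is at most $\beta$, they choose $A$ with $\pi(A)\in[\beta,2\beta]$.
- *Check step.* Otherwise, $A$ consists of all histories except one of largest probability.

Alice replaces $x^-$ by $x^+$ if her history lies in $A$. In every other case she forwards the packet unchanged. If the output of a check step is $x^-$, Bob knows the history and the current packet with certainty. The stage then stops, and Alice makes no further changes.

**Analysis of the final stage:** *(Reliability)* Each check step stops the stage with conditional probability at least $\beta P(x^-)$. The expected number of check steps is therefore at most $1/(\beta P(x^-))$.

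The output of a step is a function of the history and the new packet, and it has conditional law $P_{\pi(A)}$. By the chain rule, the conditional expected change of $H(\pi)$ in that step is $H(P)-H(P_{\pi(A)})$. This is at most $-h$ in an ordinary step and at most $H(P)$ in a check step. Since $H(\pi)$ starts at $k_*$ and stays nonnegative, summing over any finite horizon gives
$$h\,\mathbb E[\text{number of ordinary steps}]\le k_*+\frac{H(P)}{\beta P(x^-)}.$$
The stopping time thus has finite mean. Choose a constant $R$ such that the stage stops within $R$ steps with probability at least $1-\eta/2$.

*(Covertness)* Reserve $R$ frames of $F$ packets at the end of the flow, with $F$ a power of two. The key selects one position in each frame, independently and uniformly, so $\ell=R\log F$. The final stage is run only on these positions.

Given everything before a frame, its output law is either $P^F$ or the law with likelihood ratio
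$$\frac1F\sum_{i=1}^F\frac{P_1(y_i)}{P(y_i)}$$
with respect to $P^F$. Under $P^F$, this ratio has mean 1 and variance $O(1/F)$. Coupling frame by frame shows that the final stage adds $O(R/\sqrt F)$ to the total variation.

Choose first $k_*$, then $R$, then $F$ large. For large $n$, the total variation is then at most $\Delta(a)=2\epsilon$ and the error probability is at most $\eta$.

Finally, suppose that payloads are uniform and Willie sees only sizes. Alice leaves the first $\ell$ packets unchanged and runs the scheme on the rest. The first bits of those $\ell$ packets serve as the key. ∎

## VI. Assumption 3: Markov Packet Sizes

For dependent sizes, we apply (2) to blocks. For $m\ge2$, a *block* is $w=(w_0,\dots,w_m)\in\mathcal S^{m+1}$, with stationary pmf $P_m$. Its *anchors* are $w_0$ and $w_m$. A move raises one coordinate other than an anchor to the next size, and the view is the identity. Let $\sigma_m$ and $\kappa_m$ be the values of (2) for the respective gains
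$$g(w)=\sum_{i=1}^mw_i,\qquad g(w)=\sum_{i=1}^m\big(w_i-\log\Pi(w_{i-1},w_i)\big).$$

**Theorem 4.** *Under Assumption 3, the finite limits*
$$\bar\sigma=\lim_{m\to\infty}\frac{\sigma_m}{\sqrt m}=\sup_m\frac{\sigma_m}{\sqrt m},\qquad\bar\kappa=\lim_{m\to\infty}\frac{\kappa_m}{\sqrt m}=\sup_m\frac{\kappa_m}{\sqrt m}$$
*exist, and the following statements hold.*

*(i) $B^*(n)=a\bar\sigma\sqrt n+o(\sqrt n)$, and $\bar\sigma>0$.*

*(ii) If payloads are uniform, then $k^*(n)=a\bar\kappa\sqrt n+o(\sqrt n)$ for every view, and no key is needed. Moreover, $\bar\kappa>0$ if and only if there are sizes $r,r'$ and $s<s'$ with*
$$2^{-s'}\Pi(r,s')\Pi(s',r')<2^{-s}\Pi(r,s)\Pi(s,r').$$

*Proof.* We treat both gains together, writing $\kappa_m$ for either value and $\psi$ for the minimizer.

We use two standard facts about a fixed stationary, irreducible, aperiodic finite chain. A centered additive functional over $N$ steps, divided by $\sqrt N$, converges to a possibly degenerate normal law, and its variance converges to that of the limit [19, Ch. 17]. The undivided functional exceeds $u$ in absolute value with probability at most $Ce^{-cu^2/N}$ [18]. Since $g-\mathbb Eg$ is feasible in (2), the first fact gives $\kappa_m=O(\sqrt m)$.

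Cut the size sequence into consecutive blocks $W_1,W_2,\dots$, with neighboring blocks sharing an anchor. These blocks form a chain of the kind just described. Subtracting a function of the anchors from $\psi$ preserves feasibility, so minimality forces $\mathbb E[\psi\mid w_0,w_m]=0$. Given all anchors, the blocks are independent. Hence
$$\mathrm{Var}\sum_{j=1}^N\psi(W_j)=N\kappa_m^2.\tag{9}$$

For any function $h$ of a block, the Markov property and the geometric convergence of the powers of $\Pi$ give
$$|\mathrm{Cov}(h(W_1),h(W_{1+j}))|\le C\rho^{(j-1)m}\|h\|^2,\qquad j\ge1,$$
where $C$ and $\rho<1$ depend only on $\Pi$. Therefore, uniformly in $m$ and $h$,
$$\mathrm{Var}\sum_{j=1}^Nh(W_j)=O(N\|h\|^2).\tag{10}$$

*(Achievability)* Fix $m$ with $\kappa_m>0$, and fix $b\in[a/2,a)$. Use $N=\lfloor(n-1)/m\rfloor$ blocks, and define $\nu$ and $d$ by (3) with $N$ in place of $n$.

**Construction:** The *skeleton* consists of the sizes of all anchors and of the packets after the last block. Alice leaves it unchanged. A *class* is the set of flows with a given skeleton and block histogram $t$.

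Given the skeleton, the probability of a compatible histogram $t$ is proportional to $p(t)$ of Lemma 3, computed from $P_m$ and $N$. Moves preserve anchors, so $t\pm d$ is compatible with the same skeleton whenever it is nonnegative.

Call $t$ good if $|t_w-NP_m(w)|\le\sqrt N\ln N$ for all $w$. This fails with probability $o(1/n)$, and in that case Alice changes nothing.

For (i), the key selects $\lceil C\sqrt N\rceil$ blocks uniformly, for a large constant $C$. Alice performs each move the prescribed number of times, on distinct keyed blocks chosen uniformly, and marks the extended packets with flags. For good $t$, the Chernoff bound for sampling without replacement shows that she finds enough blocks except with probability $e^{-\Omega(\sqrt n)}$.

For (ii), join the flows of a class with good histogram $t$ to their extensions in the class with the same skeleton and histogram $t+d$. The degree of a flow depends only on its size sequence. Permutations of blocks with equal anchors preserve degrees and act transitively on the size sequences of a class. So the degree is again constant and positive on each side.

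Each flow in a class has probability $2^{-\langle t,g\rangle}$ times a factor that depends only on the skeleton. As in (6), the logarithm of the ratio of the class sizes is $b\kappa_m\sqrt N+O(\log n)$. The matching of Theorem 2 therefore applies with $k=\lfloor b\kappa_m\sqrt N-\log^2n\rfloor$.

**Analysis:** *(Covertness)* Up to $o(1)$ in total variation, the output is uniform given its class. In (i) this refers to the size sequence and follows from the permutation symmetry. In (ii) it refers to the whole flow and follows as in Theorem 2. The same uniformity holds under $H_0$.

With $T$ denoting Jack's block histogram, we obtain
$$\mathrm{TV}\le\mathbb E\Big(1-\frac{p(T-d)}{p(T)}\Big)^++o(1).$$
By Lemma 3(a) and (4), the logarithm of the ratio equals
$$\frac{b}{\kappa_m\sqrt N}\sum_j\psi(W_j)-\frac{b^2}2$$
plus a term tending to zero in probability. By (9) and the central limit theorem, it converges in law to $bZ-b^2/2$, with $Z$ standard normal. Identity (14) in the Appendix gives $\mathrm{TV}\le\Delta(b)+o(1)$, which is below $2\epsilon$ for large $n$.

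*(Number of bits)* Both schemes carry $(b\kappa_m/\sqrt m-o(1))\sqrt n$ bits. Writing $M(n)$ for $B^*(n)$ or $k^*(n)$, we conclude that
$$\liminf_n\frac{M(n)}{\sqrt n}\ge a\sup_m\frac{\kappa_m}{\sqrt m}.\tag{11}$$

*(Converse)* A general scheme may change the anchors. Willie will place his anchors at random and limit the effect that any one of them can have.

Put $g_0=g-\mathbb Eg$ and $\varphi=\psi-g_0$. Then $\varphi$ is nondecreasing in every coordinate other than the anchors. Let $[\,\cdot\,]$ denote clipping to the interval $[-m^{2/3},m^{2/3}]$, and put
$$\psi'=g_0+[\varphi].$$
Clipping is monotone, so $\psi'$ is feasible in (2). It is also odd and 1-Lipschitz, so $|[g_0]+[\varphi]|\le|\psi|$. The tail bound for $g_0$ then gives
$$\|\psi'\|\le\kappa_m+\|g_0-[g_0]\|\le\kappa_m+O(1).$$
Since $\psi$ is the point of least norm in a convex set containing $\psi'$,
$$\|\psi'-\psi\|^2\le\|\psi'\|^2-\|\psi\|^2=O(\sqrt m).\tag{12}$$

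Willie draws $\tau$ uniformly from $\{1,\dots,m\}$ and places anchors at positions $\tau,\tau+m,\dots$. From the observed sizes he computes
$$\Psi=\sum_j\big(\psi'(W_j)-\mathbb E\psi'\big)+m^{-1/6}\sum_i(S_i-\mu).$$
For fixed $m$, the variable $\Psi(X^n)/\sqrt n$ converges to a centered normal law. Let $v_m$ be its standard deviation. By (9), (10), (12) and the triangle inequality,
$$v_m\le\kappa_m/\sqrt m+O(m^{-1/6}).$$

Let $G$ be the total size of the flow in case (i), and its self-information in case (ii). In both cases $G=\sum_jg(W_j)+O(m)$. Suppose that $Y^n\in\mathcal X^n$ and that Alice changed $N_c$ packets, of which $N_\tau$ are Willie's anchors.

On a block with unchanged anchors, $[\varphi]$ does not decrease. On each of the other blocks, which number at most $2N_\tau$, it decreases by at most $2m^{2/3}$. Every changed packet grows by at least one bit. Hence
$$\Psi(Y^n)-\Psi(X^n)\ge G(Y^n)-G(X^n)-O(m)+m^{-1/6}N_c-4m^{2/3}N_\tau.$$
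Given both flows, $\mathbb EN_\tau\le N_c/m$. By Markov's inequality, the last two terms have a negative sum with probability at most $4m^{-1/6}$.

Now let $0<c<\limsup_nM(n)/\sqrt n$, and pass to a subsequence that attains the upper limit. The increase in $G$ is controlled by the definition of $B^*$ in case (i), and by (7) with $\gamma=\log n$ in case (ii). Lemma 1 therefore applies with $\Lambda=c\sqrt n$ and $\delta=4m^{-1/6}+o(1)$. For large fixed $m$, letting $n\to\infty$ gives
$$c\le v_m\,\Delta^{-1}(2\epsilon+4m^{-1/6}).$$
Letting $m\to\infty$, we obtain
$$\limsup_n\frac{M(n)}{\sqrt n}\le a\liminf_m\frac{\kappa_m}{\sqrt m}.\tag{13}$$

Inequalities (11) and (13) prove that the limits exist and equal the suprema, and they give both throughput formulas. A supremum is positive exactly when some move increases its gain. This always holds for the first gain. For the second, it is the condition in (ii). ∎

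## VII. Discussion

### A. Comparison With the Earlier Scheme

Let $f$ be uniform on an even number $K$ of consecutive sizes. The scheme of [1] inserts $K\epsilon\sqrt n/4$ bits on average. Here $\sigma\ge K/4$ and $a\ge2\sqrt{2\pi}\,\epsilon$, so the optimum in Theorem 1 is asymptotically more than five times as large. With uniform payloads, (5) gives $\kappa=\sigma$. For this traffic, dispensing with the key and the flags costs only $O(\log n)$ bits.

### B. Inserted Bits and Message Bits

A flag that Willie does not see and Bob need not restore could itself carry one bit per packet. For this reason we count message bits only in the model without flags.

The two limits can differ in either direction. Take uniform payloads and two sizes $s,s+1$, with $f(s+1)=q$. Then
$$\sigma=\sqrt{q(1-q)},\qquad\kappa=\sigma\Big(\log\frac{2(1-q)}q\Big)^+.$$
For $q=1/5$ we have $\kappa=3\sigma$, because the choice of which packets to extend also carries information. For $q\ge2/3$ and $\epsilon<1/4$, Theorem 2(ii) gives $k^*(n)=0$ for large $n$, whatever the key. In that case the square root law of [1] depends on the flag bits.

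### C. The Dependence Assumption

Theorem 3 of [1] is phrased in terms of $c(n)$, the expected number of sizes that are not determined by the past. This quantity alone does not govern how many bits can be inserted with high probability.

For example, let the sizes come in independent pairs, each equal to $(s,s+1)$ or $(s+1,s)$ with equal probability. For even $n$ we have $c(n)=n/2$, but the total size is constant. An $\epsilon$-covert Alice can therefore insert anything at all only with probability at most $2\epsilon$. Some structural hypothesis, such as Assumption 3, is needed.

### D. Restrictions

In Theorems 2, 3 and 4(ii), Bob restores the packets only after he has received the whole flow. Covertness is averaged over a uniform message, and we do not claim that the message is secret from a Willie who reads payloads. The matchings exist, but we do not claim that they can be computed efficiently. Willie does not use packet timing in our model. The causal schemes require no packet to wait at Alice for a later one.

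## VIII. Future Work

The bounds in Theorem 2(i) differ by $2\log n+O(1)$ bits, and the exact logarithmic term is open. We have not determined whether a causal Alice needs a key when Willie reads payloads. Other natural extensions are a bound on Bob's delay, payload laws without full support, and Markov chains with forbidden transitions.

## IX. Conclusion

For i.i.d. sizes on a finite set, the square root law for covert bit insertion holds in the exact form $a\sigma\sqrt n+O(1)$. For i.i.d. packets with full support, no flags and exact restoration, the limit is $a\kappa\sqrt n+O(\log n)$ message bits. It is achieved without a key, even against a warden who reads every bit, and a causal Alice approaches its constant with a key of fixed length. Both first-order results extend to Markov sizes with positive transitions, the second for uniform payloads.

## Appendix: Proof of Lemma 3

(a) Since the entries of $d$ sum to zero,
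$$\frac{p(t-d)}{p(t)}=\prod_x\frac{t_x!}{(t_x-d_x)!\,(nP(x))^{d_x}}.$$
The logarithm of the factor indexed by $x$ is
$$\operatorname{sgn}(d_x)\sum_j\ln\Big(1+\frac{\sqrt nz_x-j}{nP(x)}\Big),$$
where $j$ runs over $0,\dots,d_x-1$ if $d_x>0$, and over $d_x,\dots,-1$ if $d_x<0$. For large $n$, each argument of the logarithm is at least $1/4$, so we may use $\ln(1+u)=u+O(u^2)$. The linear terms sum to
$$\frac{d_xz_x}{\sqrt nP(x)}-\frac{d_x(d_x-1)}{2nP(x)}.$$
There are $O(\sqrt n)$ error terms, each $O((1+|z|^2)/n)$. This proves (a).

(b) As in [6], we write the distance as the expectation of a continuous function of the log-likelihood ratio. It equals $\mathbb E(1-p(T-d)/p(T))^+$. Outside an event of exponentially small probability, (a) gives
$$\ln\frac{p(T-d)}{p(T)}=bZ_n-\frac{b^2}2+O\Big(\frac{1+|z|^2}{\sqrt n}\Big),\qquad Z_n=\frac{\langle\psi,z\rangle}\kappa.$$
The function $u\mapsto(1-e^u)^+$ is 1-Lipschitz and $\mathbb E|z|^2\le1$. Dropping the error term therefore changes the expectation by $O(n^{-1/2})$.

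The same function is monotone with values in $[0,1]$, and $Z_n$ is a standardized sum of bounded i.i.d. variables. By the Berry–Esseen theorem, replacing $Z_n$ by a standard normal $Z$ costs another $O(n^{-1/2})$. Finally,
$$\mathbb E\big(1-e^{bZ-b^2/2}\big)^+=\Phi(b/2)-\Phi(-b/2)=\Delta(b).\tag{14}$$

(c) The relative entropy of $Q$ with respect to $P$, in nats, is at most $\chi^2(Q\|P)=\theta^2\kappa^2$. Pinsker's inequality gives the first claim. If $\theta\kappa\sqrt n\to b$, then under $P^n$ the log-likelihood ratio is
$$\theta\sum_i\psi(X_i)-\frac{\theta^2}2\sum_i\psi(X_i)^2+O(n\theta^3).$$
It converges in law to $bZ-b^2/2$, and (14) gives the second claim. ∎
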